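# PACKING FRUSTRATED CYCLES UNDER NODE AND EDGE CAPACITIES

Claude

*Autonomous unpublished manuscript*

**Abstract**

A cycle of a signed graph is frustrated if it has an odd number of negative edges. We consider packing and covering frustrated cycles when all edges and the nodes of a given set $S$ have capacities. We show that the integer max-min relation holds for all capacities if and only if the graph contains no odd $K_4$ and no odd ring with joints in $S$. We also characterize the fractional relation, and show that it implies the half-integer one. For $S=\emptyset$ these are theorems of Seymour, of Guenin, and of Geelen and Guenin. For graphs with no odd $K_4$ we allow capacities on any set of nodes and edges that meets every frustrated cycle. This determines, for those graphs, when the trivial and cycle inequalities define the balanced induced subgraph polytope, and shows that they are then totally dual integral.

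*Key words:* Signed graphs, balanced subgraphs, odd cycles, max-min relations, total dual integrality.

## 1. Introduction

Our graphs are finite and loopless, and parallel edges are allowed. In a signed graph $G=(V,E)$ the *sign* of a path or cycle is the product of the signs of its edges. A negative cycle is called *frustrated*, and a graph with no frustrated cycle is *balanced*.

Barahona and Mahjoub [1] studied the convex hull $P(G)$ of the incidence vectors of the node sets that induce balanced subgraphs. These vectors are the integer solutions of

$$0\le x(v)\le 1\quad\text{for all } v\in V, \tag{1.1}$$

$$x(V(C))\le |V(C)|-1\quad\text{for all frustrated cycles } C. \tag{1.2}$$

One reason they gave for seeking a description of $P(G)$ is that it leads to a max-min relation. They found that further facets occur already in series parallel graphs. We ask when the cycles alone give a max-min relation.

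Call the nodes and edges of $G$ its *elements*. Let $U$ be a set of elements that meets every frustrated cycle, and let $w\in\mathbb Z_+^U$. A *cover* is a subset of $U$ that meets every frustrated cycle, and $\tau(w)$ is the minimum weight of a cover. A *packing* gives nonnegative weights to the frustrated cycles so that those through any $\xi\in U$ have total weight at most $w(\xi)$. Let $\nu^*(w)$ be the maximum value of a packing and $\nu(w)$ that of an integer packing.

The pair $(G,U)$ is *ideal* if $\tau(w)=\nu^*(w)$ for all $w$, and *Mengerian* if $\tau(w)=\nu(w)$ for all $w$. Complementing the variables shows that $(G,V)$ is ideal exactly when (1.1), (1.2) define $P(G)$. It is Mengerian exactly when this system is totally dual integral.

The case $U=E$ is classical. An *odd $K_4$* is a subdivision of $K_4$ whose four triangles become frustrated cycles. Seymour [15] proved that $(G,E)$ is Mengerian if and only if $G$ contains no odd $K_4$. Guenin [10] proved that it is ideal if and only if $G$ has no *odd $K_5$ minor*, that is, no signed minor that is $K_5$ with all edges negative. Geelen and Guenin [6] showed that there are then half-integer optimal packings.

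For $U=V$, approximate max-min relations are known in planar graphs [5, 13]. Exact relations have been characterized for other families of cycles. Ding and Zang [3] treated all cycles of a graph. Guenin [11] and Guenin and Thomas [12] treated directed cycles, requiring the relation in every subdigraph. Rings of an odd number of cycles are among the obstructions in these papers.

Here an *odd ring* is a cyclic sequence of an odd number, at least three, of frustrated cycles. Consecutive cycles share exactly one node, called a *joint*, the joints are distinct, and other pairs of cycles are disjoint. These are the first examples in [1, Section 5]. We shall prove the following.

- For every signed graph and every $S\subseteq V$, the pair $(G,E\cup S)$ is Mengerian if and only if $G$ contains no odd $K_4$ and no odd ring with all joints in $S$ (Theorem 4.3).
- The same pair is ideal if and only if $G$ has no such ring, no odd $K_4$ with a branch node in $S$, and no odd $K_5$ minor. It then has half-integer optimal packings (Theorem 5.4).
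- If $G$ contains no odd $K_4$, then every ideal pair $(G,U)$ is Mengerian, and the ideal pairs are characterized in terms of odd rings (Theorems 3.1 and 4.2).
- The system (1.1), (1.2) defines $P(H)$ for every subgraph $H$ of $G$ if and only if $G$ contains no odd $K_4$ and no odd ring. The same condition characterizes the graphs in all of whose subgraphs the maximum number of node-disjoint frustrated cycles equals the minimum number of nodes meeting all frustrated cycles (Corollary 4.4).

The last statement is the odd cycle counterpart of the theorem in [12]. We do not decide when $(G,V)$ is Mengerian for a single graph that contains an odd $K_4$. The proofs use the orientation theorem of Gerards [9], Lehman's theorem [14] and, in Section 5, the theorem of [6].

We end with some notation. The *branches* of a subdivision of $K_4$ are its six paths between branch nodes, ends included. The four triangles sum to zero modulo 2, so if three are frustrated then so is the fourth. A cycle of length two counts as 2-connected. In an unbalanced 2-connected graph any two nodes are linked by paths of both signs. An *ear* of a subgraph $N$ is a path that has two distinct ends in $N$ and no other element in $N$. For a packing $y$, its value is $|y|$, and its *load* $y(\xi)$ is the weight of the cycles through $\xi$. We write $\alpha^+=\max\{\alpha,0\}$, and give capacity $\infty$ to elements outside $U$.

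## 2. Graphs with no odd $K_4$

A *chain* is a union of graphs $N_1,\dots,N_k$, $k\ge3$, called *beads*, each of which is an edge or is 2-connected. Cyclically consecutive beads share exactly one node, a *joint*. The joints are distinct, and other pairs of beads are disjoint. A *necklace* is a chain in which three beads are frustrated cycles and the others are edges.

Call $G$ *regular* if each edge can be given an integer *gain*, which changes sign with the direction of traversal, so that frustrated cycles have gain $\pm1$ and all other cycles have gain $0$.

**Theorem 2.1** (Gerards [9]). *A signed graph that contains no odd $K_4$ and no necklace is regular.*

In [9] necklaces are called odd-$K_3^2$'s, and the theorem gives an orientation of an unsigned graph in which, on each cycle, the numbers of forward and backward edges differ by at most one. The form above follows by subdividing each positive edge once and each negative edge twice.

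**Lemma 2.2.** *Let $y$ be a packing in a regular graph. There is a random integer packing $K$ with $\mathbb E|K|\ge|y|$ and $\mathbb E K(\xi)\le y(\xi)$ for every element $\xi$. If equality holds for all edges, then $|K(v)-y(v)|<1$ for every node $v$ in every outcome.*

**Proof.** Represent each node $v$ by an arc $v'v''$ and each edge $uv$ by arcs $u''v'$ and $v''u'$. Orient each cycle of $y$ to have gain $1$. This gives a circulation of gain $|y|$. It is a convex combination of integer circulations in which the flow on each arc is rounded up or down. Choose one of these at random, with the coefficients as probabilities. Cancel opposite flows on edges, decompose the rest into cycles, and let $K$ consist of the cycles of gain $1$.

The first assertion follows. If equality holds for all edges, then nothing is ever cancelled or discarded, which gives the second. $\square$

Hence $\nu(w)=\nu^*(w)$ in a regular graph, and by the theorem of Edmonds and Giles [4] all its pairs $(G,U)$ are ideal.

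**Lemma 2.3.** *Let $T$ be a set of three nodes of an unbalanced 2-connected graph $N$. There are a frustrated cycle $Z$ and three disjoint paths, possibly trivial, from $T$ to $Z$.*

**Proof.** Otherwise every frustrated cycle $Z$ is separated from $T$ by a set $X$ of at most two nodes. Choose $Z$ and $X$ so that the set $W$ of nodes reachable from $T\setminus X$ in $N-X$ is minimal.

There are two disjoint paths from $T$ to $Z$. So $X=\{p,q\}$, and there are $pq$-paths of both signs that avoid $W$. Take $u\in W$. By 2-connectivity there is a $pq$-path through $u$ inside $W\cup X$. Hence some frustrated cycle $Z'$ contains $p,q,u$. For any set separating $Z'$ from $T$, the reachable set avoids $Z'$, so it lies in $W\setminus\{u\}$. This contradicts the choice of $W$. $\square$

Consider an ear of a chain whose ends $u,u'$ lie in no common bead. If $u$ is not a joint, let $H$ be its bead, and define $H'$ for $u'$ in the same way. The other beads form two *strings*, one on each side of the ear, which may be empty. The *parts* determined by the ear are the two strings and those of $H,H'$ that are defined.

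**Lemma 2.4.** *In a graph with no odd $K_4$, at most two of these parts are unbalanced.*

**Proof.** Suppose that three are. We may assume that $H$ is one of them. Apply Lemma 2.3 in $H$ to $u$ and the two joints, obtaining a cycle $Z$.

Suppose that both strings are unbalanced. There are three paths from $u'$ to $Z$ that share only $u'$, one along the ear and one along each string. The signs of the last two can be chosen freely, and a suitable choice gives an odd $K_4$.

Otherwise $H'$ and one string are unbalanced. Lemma 2.3 gives a frustrated cycle $Z'$ in $H'$, and thus three disjoint paths $L_1,L_2,L_3$ from $Z'$ to $Z$. Here $L_1$ uses the ear and $L_3$ uses the unbalanced string. Let $c_i$ be the end of $L_i$ on $Z'$.

Take $L_1$, $L_2$, and the arc of $Z$ between them that avoids $L_3$. One of the two $c_1c_2$-arcs of $Z'$ completes this path to a frustrated cycle. If that arc contains $c_3$, it gives three paths from $c_3$ to $Z$. If not, add the arc from $c_1$ to $c_3$ that avoids $c_2$, which gives three paths from $c_1$ to $Z$. In both cases we have a subdivision of $K_4$ with two frustrated triangles. The sign of $L_3$ can be chosen to make a third one frustrated, a contradiction. $\square$

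A *trisection* of $G$ consists of three subgraphs with union $G$, called *sides*, with the following properties. Any two sides share exactly one node, a *joint*. The three joints are distinct. Each side contains paths of both signs between its two joints. In particular each side is unbalanced. A cycle either lies in one side or passes through all three joints.

The next lemma is a version of a decomposition due to Lovász and Schrijver; see [7, 8]. We prove the form that we need.

**Lemma 2.5.** *A graph with no odd $K_4$ is regular or has a trisection.*

**Proof.** If it is not regular, it contains a necklace. Let $N$ be a maximal subgraph that is a chain with at least three unbalanced beads.

Suppose that $N$ has an ear. If its ends lie in one bead, add it to that bead. If one of its strings has at least two unbalanced beads, merge the ear and all beads outside that string into one 2-connected bead. In both cases at least three beads are still unbalanced, contrary to maximality. In the remaining case three parts are unbalanced, contrary to Lemma 2.4.

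So $N$ has no ear, and each component of $G-V(N)$ has at most one neighbour in $N$. Divide the beads into three consecutive groups, each containing an unbalanced bead. Add each component to a group that contains its neighbour, or to any group if it has none. $\square$

## 3. Ideal pairs

An odd ring of $G$ is *clean* for $U$ if its joints belong to $U$, and every frustrated cycle of $G$ whose $U$-elements all lie on the ring contains at least two joints. If $E\subseteq U$, every odd ring with joints in $U$ is clean.

**Theorem 3.1.** *Let $G$ contain no odd $K_4$. Then $(G,U)$ is ideal if and only if $G$ has no odd ring that is clean for $U$.*

We first recall Lehman's theorem [14]; see also [2, Chapter 4]. A minimally nonideal clutter on a set $\Omega$ of size $n$ is of one of two kinds.

A *delta* has ground set $\{a_0,a_1,\dots,a_k\}$, $k\ge2$, and members $\{a_1,\dots,a_k\}$ and $\{a_0,a_i\}$, $1\le i\le k$.

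In any other such clutter there are exactly $n$ members $C_1,\dots,C_n$ of minimum size $r\ge2$. Their incidence vectors are linearly independent, and each element lies in $r$ of them. There are sets $B_1,\dots,B_n$ with $|C_i\cap B_j|=1$ for $i\ne j$. For each $u$, the $r$ sets $B_j\setminus\{u\}$ with $u\in C_j$ partition $\Omega\setminus\{u\}$. If $r=2$, the $C_i$ are the edges of an odd cycle. The constant vector $1/r$ is the only solution of the equations $x(C_i)=1$, so

$$\text{no subset of }\Omega\text{ meets every }C_i\text{ exactly once.} \tag{3.2}$$

**Proof of Theorem 3.1.** Suppose that there is a clean ring with $2k+1$ joints. Give weight $1$ to the joints, weight $0$ to the elements of $U$ off the ring, and a large weight to the rest. Then $\tau=k+1$ and $\nu^*=k+\frac12$.

Conversely, suppose that $(G,U)$ is not ideal. Consider the clutter of minimal sets of the form $U\cap C$, where $C$ is a frustrated cycle. It has a minimally nonideal minor, on a set $\Omega$. Remove from $G$ the elements that are deleted in forming this minor. Now every frustrated cycle contains a member of the minor, and every member is the intersection of $\Omega$ with a frustrated cycle. It suffices to find an odd ring, with joints in $\Omega$, such that each frustrated cycle of this smaller graph contains two joints.

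Suppose first that the minor is a delta. The graph is not regular, so it has a trisection $G_1,G_2,G_3$. We may assume that $a_0\notin G_3$. Every frustrated cycle of $G_3$ then contains $a_1,\dots,a_k$. Each of $G_1,G_2$ shares just one element with $G_3$, so each of its frustrated cycles contains that joint and $a_0$. Thus all three joints are in $\Omega$, and every frustrated cycle contains two of them. One frustrated cycle from each side gives the ring.

Now suppose that the minor is not a delta. Give the edges positive lengths with distinct subset sums. Let $Z_i$ be the shortest frustrated cycle with $Z_i\cap\Omega=C_i$.

*Claim 1. Two of the cycles $Z_i$ that meet do so in a path.*

If $Z_i$ and $Z_j$ share two nodes, then $Z_j$ contains an ear $Q$ of $Z_i$. With one arc of $Z_i$ it forms a frustrated cycle $Z$. What remains of $Z_i$ and $Z_j$ is a negative closed walk, and contains a frustrated cycle $Z'$. No element is used more often by $Z,Z'$ than by $Z_i,Z_j$. Hence each of $Z,Z'$ has exactly $r$ elements of $\Omega$, and by linear independence these two sets are $C_i$ and $C_j$. Comparing lengths gives $\{Z,Z'\}=\{Z_i,Z_j\}$. Since $Q\subseteq Z$, we have $Z=Z_j$, and the claim follows.

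Let $G_0=Z_1\cup\dots\cup Z_n$. The constant vector $1/r$ is a fractional vertex of the covering polyhedron of $(G_0,\Omega)$. So $G_0$ is not regular, and it has a trisection $G_1,G_2,G_3$.

*Claim 2. Each $Z_i$ lies in one side, and $r=2$.*

Suppose that some $Z_i$, say $D$, passes through all three sides. By Claim 1, two such cycles differ in only one side. Comparing them in pairs shows that this is always the same side. So we may assume that they all coincide with $D$ in $G_1$ and in $G_2$.

For $l=1,2$, the side $G_l$ is unbalanced, so it contains one of the $Z_i$. It therefore contains an element $u_l\in\Omega$ that is not on $D$. All the $Z_i$ through $u_l$ lie in $G_l$. Choose $\xi\in D\cap\Omega$, and choose $j,k$ with $u_1\in C_j$, $u_2\in C_k$ and $\xi\in B_j\cap B_k$. Both $B_j$ and $B_k$ meet $D$ only in $\xi$. Set

$$M=(B_k\cap G_1)\cup(B_j\setminus G_1).$$

This set agrees with $B_k$ on the $Z_i$ that lie in $G_1$, and with $B_j$ on all the others. Since $Z_j$ lies in $G_1$ and $Z_k$ does not, $M$ contradicts (3.2).

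So each $Z_i$ lies in one side. If $r\ge3$, then for $l=1,2$ the side $G_l$ has an element $u_l\in\Omega$ that is not a joint. Among the $r$ sets associated with $u_l$, one avoids both joints of $G_1$. Call these two sets $B_j$ and $B_k$. Again $M$ contradicts (3.2). This proves the claim.

The $Z_i$ now form a cyclic sequence of odd length, in which consecutive cycles share an element of $\Omega$. The sequence visits all three sides. It can change sides only at a joint, and at most once at each. So the joints are in $\Omega$, and each side is a union of consecutive cycles. Write one side as $Z_1\cup\dots\cup Z_k$, with $C_i=\{u_{i-1},u_i\}$ and joints $u_0,u_k$.

*Claim 3. For $i<k$, the cycle $Z_i$ shares only one node with $Z_{i+1}\cup\dots\cup Z_k$.*

Take the least $i$ for which this fails. The cycles $Z_1,\dots,Z_{i-1}$ then form a string of beads from $u_0$ to the node $u_{i-1}$, and they avoid $Z_{i+1},\dots,Z_k$. Let $j\le k$ be the largest index such that $Z_j$ meets $Z_i$. In $Z_{j+1}\cup\dots\cup Z_k$ choose a path $L$ from $Z_j$ to $u_k$ that meets $Z_j$ only at its first node $q$. If $j=k$, let $L$ be the node $q=u_k$. In both cases $L$ avoids $Z_i$.

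*Case 1. $Z_i\cap Z_j$ is a path with two distinct ends.* Join $q$ to $u_{i-1}$ along $L$, the other two sides, and $Z_1,\dots,Z_{i-1}$. With $Z_i$ and $Z_j$ this path forms a subdivision of $K_4$ in which $Z_i,Z_j$ are triangles. The sign of the path can be chosen freely, so we obtain an odd $K_4$.

*Case 2. $Z_i\cap Z_j$ is a node $p$.* Form a chain from $Z_1,\dots,Z_i$, the cycle $Z_j$, the edges of $L$, and the blocks of the other two sides that lie between $u_k$ and $u_0$. Some of these blocks are unbalanced.

The graph $(Z_{i+1}\cup\dots\cup Z_j)-p$ is connected, because $p\ne u_l$ for $i<l<j$. It meets $Z_i$, by the choice of $i$ and $j$, and it avoids $u_{i-1}$. So it contains an ear of the chain from a node of $Z_i$ that is not a joint to a node of $(Z_j\cup L)-p$. The bead $Z_i$, the bead $Z_j$, and the blocks of the other sides lie in three different parts. This contradicts Lemma 2.4.

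Claim 3 holds in each side. Hence $G_0$ is an odd ring whose set of joints is $\Omega$, and every frustrated cycle contains two joints. $\square$

## 4. Integer packings

**Lemma 4.1.** *Let $G$ contain no odd $K_4$, and let $t=\nu^*(w)>0$. There is a nonempty integer packing $K$ such that*

$$|K|+\nu^*(w-K)>t-1,$$

*where $w-K$ denotes the capacities that $K$ leaves unused.*

**Proof.** We use induction on $|E|$. If $G$ is regular, Lemma 2.2 gives an integer packing of value $t$. Otherwise let $H$ have the fewest edges among all sides of trisections of $G$, and let $a,b$ be its joints.

Add to $H$ an edge $e=ab$ of either sign. The rest of $G$ has an $ab$-path of that sign, so $H+e$ contains no odd $K_4$. If $H+e$ had a trisection, replacing $e$ by the rest of $G$ would give a trisection of $G$ with a smaller side. Thus $H+e$ is regular.

Call a cycle *inner* if it lies in $H$, *outer* if it has no edge in $H$, and *crossing* otherwise. Choose an optimal packing $y$ in which the weight $f$ of the crossing cycles is minimum. Subject to this, let the total load on the edges be minimum. Let $h$ be the weight of its inner cycles, and let $h_a,h_b$ be the weights of those through $a$ and through $b$.

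All crossing cycles of $y$ traverse $H$ along paths of the same sign. Otherwise some weight could be moved from two of them to an inner and an outer frustrated cycle in their union, lowering $f$. Let $H^+$ be $H$ together with a path $a,m,b$ of the opposite sign, where $m$ is a new node. If $f=0$, either sign will do. The graph $H^+$ is regular, and $y$ gives a packing $y^+$ in it of value $h+f$.

Apply Lemma 2.2 to $y^+$. An outcome consists of an integer packing $K$ of $k$ inner cycles and a family of $F$ paths from $a$ to $b$. Let $k_a,k_b$ count the cycles of $K$ through $a,b$.

Replace the part of $y$ in $H$ by the average of the outcomes. Since $\mathbb EF\le f$, the paths can be completed by outer parts of the crossing cycles. The resulting packing has value at least $t$, and no load has increased. By the choice of $y$, equality holds throughout Lemma 2.2. Thus

$$\mathbb Ek=h,\qquad \mathbb EF=f,\qquad \mathbb Ek_a=h_a,\qquad \mathbb Ek_b=h_b,$$

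and each of $F$, $k_a+F$, $k_b+F$ differs from its mean by less than $1$.

*Case 1. $h=0$.* Some outcome consists of $\lceil f\rceil$ paths. Replace $H$ by one edge $ab$ with their sign and with capacity $\lceil f\rceil$. The new graph has fewer edges, contains no odd $K_4$, and has a packing of value $t$. Apply the induction hypothesis. Route the cycles of the integer packing that use the new edge along distinct paths of the family. Spread the remaining fractional load of that edge over the other paths.

*Case 2. $h>0$.* For an outcome set

$$\delta=(f-F)^+,\qquad \varepsilon_a=(k_a-h_a-\delta)^+,\qquad \varepsilon_b=(k_b-h_b-\delta)^+ .$$

We have $\varepsilon_a\le\big((k_a+F)-(h_a+f)\big)^+$, and likewise for $b$. So each of $\delta,\varepsilon_a,\varepsilon_b$ is less than $1$ and has mean at most $\frac14$.

Take $K$, the outer cycles of $y$, and crossing cycles of total weight $f-\delta$ routed along the $F$ paths. Only the capacities of $a$ and $b$ can be exceeded, by at most $\varepsilon_a$ and $\varepsilon_b$. The outcome itself respects all capacities, so the excess can be removed by lowering the weights of outer cycles. Hence

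$$|K|+\nu^*(w-K)\ge t+\Delta,\qquad\text{where } \Delta=k-h-\delta-\varepsilon_a-\varepsilon_b .$$

We need an outcome with $k\ge1$ and $\Delta>-1$.

Suppose that $h\ge1$. Since $\mathbb E\Delta\ge-\frac34$, some outcome has $\Delta>-1$, and it cannot have $k=0$.

Suppose that $0<h<1$. Among the outcomes with $k\ge1$, take one that maximizes $k-k_a$. Then $k-k_a\ge h-h_a$. There are three possibilities.

- If $\varepsilon_a>0$, then $\Delta=(k-k_a)-(h-h_a)-\varepsilon_b>-1$.
- If $\varepsilon_a=0<\varepsilon_b$, then $\Delta=(k-k_b)-(h-h_b)\ge-h>-1$.
- If $\varepsilon_a=\varepsilon_b=0$, then $\Delta=k-h-\delta>-1$. $\square$

**Theorem 4.2.** *If $G$ contains no odd $K_4$, then every ideal pair $(G,U)$ is Mengerian. In particular, for such a graph, the system (1.1), (1.2) is totally dual integral whenever it defines $P(G)$.*

**Proof.** We use induction on $t=\tau(w)$. The case $t=0$ is trivial, so take $K$ from Lemma 4.1. Since the pair is ideal, $\nu^*(w-K)=\tau(w-K)$ is an integer. It exceeds $t-|K|-1$ and is at most $t-|K|$, so it equals $t-|K|$. By induction it is attained by an integer packing. Add $K$ to this packing. $\square$

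**Theorem 4.3.** *Let $G$ be any signed graph and $S\subseteq V$. Then $(G,E\cup S)$ is Mengerian if and only if $G$ contains no odd $K_4$ and no odd ring with all joints in $S$.*

**Proof.** Given an odd $K_4$, put capacity $1$ on its edges, $0$ on the other edges, and a large capacity on $S$. Then $\nu=1$ and $\tau=2$. An odd ring with joints in $S$ is clean, and the first paragraph of the proof of Theorem 3.1 applies to it in any graph. Sufficiency follows from Theorems 3.1 and 4.2. $\square$

**Corollary 4.4.** *For a signed graph $G$ the following are equivalent.*

(i) *For every subgraph $H$, the system (1.1), (1.2) of $H$ defines $P(H)$.*

(ii) *For every subgraph this system is totally dual integral.*

(iii) *In every subgraph, the maximum number of node-disjoint frustrated cycles equals the minimum number of nodes that meet all frustrated cycles.*

(iv) *$G$ contains no odd $K_4$ and no odd ring.*

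**Proof.** Theorems 3.1 and 4.2 show that (iv) implies (ii), and (ii) implies (i) and (iii).

For the converse take unit node capacities. In an odd $K_4$, every frustrated cycle contains three of the four branch nodes, so $\nu^*\le\frac43<2=\tau$. In an odd ring with $2k+1$ joints, $\nu^*=k+\frac12<\tau$. So each of (i) and (iii) implies (iv). $\square$

## 5. Half-integer packings

We now allow odd $K_4$'s. The first two lemmas show how their branch nodes can be moved. To contract a path of a signed graph, we first switch at some nodes to make its edges positive. Since $K_4$ is cubic, an odd $K_4$ found after contractions gives one in the original graph. A branch node that was not involved in the contractions remains a branch node.

**Lemma 5.1.** *Let $K$ be an odd $K_4$, let $m$ be an internal node of a branch $I$, and let $Q$ be an ear of $K$ from $m$ to a node outside $I$. Then $K\cup Q$ contains an odd $K_4$ with branch node $m$. Its branches at $m$ begin with $Q$ and the two halves of $I$.*

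**Proof.** Let $x,y$ be the ends of $I$, and let $z,z'$ be the other branch nodes. By contracting part of a branch we may assume that $Q$ ends at $z$. The cycles $mxz$ and $myz$ sum to the triangle $xyz$, so exactly one is frustrated, say $mxz$.

Delete the branch $yz$. What remains is a subdivision of $K_4$ with branch nodes $m,x,z,z'$. Its triangles $mxz$, $xzz'$ and $mxz'$ are frustrated; the last is the old triangle $xyz'$. The final assertion holds because $m$ has degree three in $K\cup Q$, and the internal nodes of the three paths have degree two. $\square$

**Lemma 5.2.** *Let $K$ be an odd $K_4$ in $G$, and let $v$ be a node. Suppose that after deleting any set of at most two nodes other than $v$, there is still a path from $v$ to a branch node of $K$. Then $v$ is a branch node of some odd $K_4$.*

**Proof.** Suppose first that $v\notin K$. There are three paths from $v$ to $K$ that share only $v$.

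If their ends are not all on one branch, contract disjoint parts of branches to move the ends to three distinct branch nodes $x,y,z$. An odd number of the cycles $vxy$, $vxz$, $vyz$ are frustrated. If all three are, we are done. If only $vxy$ is, delete the branches $xz$ and $yz$. This leaves an odd $K_4$ whose branch nodes are $v,x,y$ and the fourth branch node of $K$.

If the ends lie on one branch in the order $p_1,p_2,p_3$, consider the cycles $vp_1p_2$ and $vp_2p_3$. If both are frustrated, the three paths and a triangle containing this branch form the required graph. Otherwise reroute the branch through $v$ along a cycle that is not frustrated. This gives an odd $K_4$ with the same branch nodes.

So we may assume that $v$ is an internal node of a branch $I_0$ of $K$. Let $I$ be a path with internal node $v$, and let $Y$ be a node set disjoint from $I$. Call $(I,Y)$ *good* if the following hold.

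(a) Each branch node of $K$ is in $Y$ or is an end of $I$.

(b) Let $Q$ be any path from an internal node $m$ of $I$ to $Y$, with no internal node in $I\cup Y$. Then some odd $K_4$, with all nodes in $I\cup Y\cup Q$, has a branch node at $m$ whose branches begin with $Q$ and the two halves of $I$.

By Lemma 5.1, $(I_0,V(K)\setminus V(I_0))$ is good. Choose a good pair with $I$ shortest. By (a) and the hypothesis, applied to the ends of $I$, there is a path $Q$ as in (b). Let $K'$ be the resulting odd $K_4$. If $m=v$ we are done.

Otherwise let $I'$ be the half of $I$ that contains $v$, and let $Y'$ consist of the nodes of $I\cup Y\cup Q$ outside $I'$. This pair satisfies (a). Let $Q'$ be a path as in (b) for $(I',Y')$. If $Q'$ ends in $Y$, use (b) for $(I,Y)$. If not, $Q'$ is an ear of $K'$ that ends outside the branch containing $I'$, and we use Lemma 5.1. So $(I',Y')$ is good, contrary to the choice of $I$. $\square$

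For a node set $W$, let $N(W)$ be the set of nodes outside $W$ that have a neighbour in $W$.

**Lemma 5.3.** *Let $K$ be an odd $K_4$ in $G$. Suppose that $S\ne\emptyset$ and that no odd $K_4$ has a branch node in $S$. Then there is a nonempty connected set $W$, containing no branch node of $K$, with $|N(W)|\le2$ and $N(W)\cap S=\emptyset$. It can be chosen so that, if $|N(W)|=2$, the graph $G-W$ has two disjoint paths from $N(W)$ to branch nodes of $K$.*

**Proof.** Call a connected set $W$ *small* if it contains no branch node of $K$ and $|N(W)|\le2$. By Lemma 5.2, each node of $S$ lies in a small set. Let $W$ be a maximal small set.

If $N(W)=\{a,b\}$, the two disjoint paths $P_a,P_b$ exist. Otherwise at most one node outside $W$ would separate $W$ from the branch nodes, and the component containing $W$ after its deletion would be a larger small set.

Suppose that $a\in N(W)\cap S$, and let $W'$ be a small set containing $a$. We show that $W\cup W'$ is small, which is a contradiction. If $N(W)=\{a\}$, then $N(W\cup W')\subseteq N(W')$.

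So let $N(W)=\{a,b\}$. Consider $P_a$, and a path from $a$ through $W$ to $b$ followed by $P_b$. Let $c'$ and $c$ be their respective first nodes outside $W'$. Then $N(W')=\{c,c'\}$. If $c\in W\cup\{b\}$, we have $N(W\cup W')\subseteq\{b,c'\}$. Otherwise $b\in W'$ and $N(W\cup W')\subseteq\{c,c'\}$. $\square$

**Theorem 5.4.** *Let $G$ be any signed graph, $S\subseteq V$ and $U=E\cup S$. The following are equivalent.*

(i) *$(G,U)$ is ideal.*

(ii) *For every $w\in\mathbb Z_+^U$ there is a half-integer packing of value $\tau(w)$.*

(iii) *$G$ has no odd $K_5$ minor, no odd $K_4$ with a branch node in $S$, and no odd ring with all joints in $S$.*

**Proof.** Clearly (ii) implies (i).

Assume (i). The rings are excluded as before. Large capacities on $S$ show that $(G,E)$ is ideal, which excludes odd $K_5$ minors [10]. Suppose that an odd $K_4$ has a branch node $v\in S$. Give capacity $2$ to $v$, and capacity $1$ to one edge on each of the three branches not containing $v$. Give capacity $0$ to edges outside this subgraph, and a large capacity to everything else. Then $\tau=3$ and $\nu^*=\frac73$. So (iii) holds.

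We derive (ii) from (iii) by induction on $|E|$, discarding isolated nodes. If $G$ contains no odd $K_4$, apply Theorem 4.3. The theorem of Geelen and Guenin [6] says that in an Eulerian signed graph with no odd $K_5$ minor, the maximum number of edge-disjoint frustrated cycles equals the minimum number of edges meeting all frustrated cycles. If $S=\emptyset$, apply it after replacing each edge $e$ by $2w(e)$ copies.

In the remaining case take $K$ and $W$ as in Lemma 5.3. Let $H$ be formed by the edges with an end in $W$, and $R$ by the other edges. They share no element of $U$. If $|N(W)|\le1$, every cycle lies in $H$ or in $R$, and we apply induction to each.

So let $N(W)=\{a,b\}$. A branch of $K$ that meets $W$ contains both $a$ and $b$, so at most one branch does. The other branches form an unbalanced 2-connected subgraph of $R$. With the paths of Lemma 5.3, this shows that $R$ has $ab$-paths of both signs.

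For a sign $\sigma$, let $c_\sigma$ be the minimum weight of a cover of $H$ that also meets every $ab$-path of $H$ with sign $\sigma$. Choose $\sigma$ so that

$$g=c_\sigma-c_{-\sigma}\ge0 .$$

Any cover of $H$ leaves $ab$-paths of at most one sign, so $\tau(H)=c_{-\sigma}$.

Form $R'$ by adding to $R$ an edge $ab$ of sign $\sigma$. Form $H'$ by adding to $H$ an edge $ab$ of sign $-\sigma$. Give both edges capacity $g$, and omit them if $g=0$. If $g>0$, then $H$ has an $ab$-path of sign $\sigma$. So each of $R',H'$ arises from a subgraph of $G$ by replacing at most one path by an edge. Both therefore satisfy (iii), and both have fewer edges than $G$.

A cover of $R'$ that avoids the new edge extends to a cover of $G$ at additional cost $c_{-\sigma}$. If a cover of $R'$ uses the new edge, or if $g=0$, its part in $R$ extends at cost at most $c_\sigma=g+c_{-\sigma}$. Hence

$$\tau(G)\le\tau(R')+c_{-\sigma}. \tag{5.5}$$

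Also $\tau(H')=c_\sigma$. By induction $H'$ has a half-integer packing of this value. At most $g$ of it uses the new edge and at most $c_{-\sigma}$ of it lies in $H$, so both bounds are attained. Thus $H$ carries frustrated cycles of weight $c_{-\sigma}$ together with $ab$-paths of sign $\sigma$ and weight $g$, all with half-integer weights.

Take a half-integer packing of value $\tau(R')$ in $R'$. Substitute these paths for the new edge, and add the cycles of $H$. By (5.5) the result has value $\tau(G)$. $\square$

## 6. Some examples

Series parallel graphs contain no subdivision of $K_4$. By Theorems 3.1 and 4.2, for such a graph exactly one of two things happens. Either (1.1), (1.2) is a totally dual integral description of $P(G)$, or there is an odd ring such that every frustrated cycle on its nodes contains two joints. So the first examples of [1, Section 5] are present whenever such a graph needs any further facet.

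The word "clean" cannot be dropped from Theorem 3.1. Take an odd ring of three negative triangles, with joints $a,b,c$, and let $u$ be the third node of the triangle on $a,b$. Add a positive edge $au$, and change the signs of $ab$ and $bu$. The three beads remain frustrated and the graph is series parallel. Let $v$ and $z$ be the third nodes of the triangles on $b,c$ and on $c,a$. The triangle $abc$ is now balanced, and the minimal node sets of frustrated cycles are $\{a,u\}$, $\{a,z,c\}$ and $\{c,v,b\}$. They are intervals of the sequence $u,a,z,c,v,b$, so $(G,V)$ is Mengerian.

Finally, let $G$ be $K_4$ with all edges negative. By Theorems 4.3 and 5.4, $(G,E)$ is ideal but not Mengerian. So Theorem 4.2 needs its hypothesis. Giving a capacity to a single node destroys idealness.
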